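\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mintb}{\textbf{MINTB}}
\newcommand{\w}{\textbf{W[2]}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\p}{\textbf{P}}
\newcommand{\wcnf}{\textbf{weighted CNF SAT}}
\newcommand{\bal}{\textbf{Balancing}}
\newcommand{\partition}{\textbf{Partition}}

\title{A Short Hardness Proof for the Minimum Tollbooth Problem\\ in Atomic Network Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The atomic minimum tollbooth problem asks for tolls on as few edges as possible under which some social optimum of a network congestion game with unsplittable flows is a pure Nash equilibrium. Nickerl proved that the problem is \np-hard, and \w-hard when parameterized by the number of tolled edges.

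We give a short proof of this theorem. The network is a chain of parallel links with a bypass, a layout used earlier by Hoefer and Skopalik. We choose two-valued costs for which the social optima are found by counting players. The proof shows that it is \np-hard to tell whether zero or one tollbooth is needed. This holds for symmetric games with non-decreasing costs on series-parallel networks, with either four players (costs in binary) or four nodes (parallel edges, costs in unary).
\end{abstract}

\section{Introduction}

Every congestion game has a pure Nash equilibrium, as Rosenthal showed in \cite{rosenthal}, but all of its equilibria may be more expensive than a social optimum. In a network, one can try to close this gap by charging tolls on the edges. Since each tolled edge needs a tollbooth, Hearn and Ramana \cite{hearn} asked how few tolled edges suffice. This is the minimum tollbooth problem. For non-atomic games, Bai, Hearn, and Lawphongpanich \cite{bai} proved it \np-hard with several commodities, and Basu, Lianeas, and Nikolova \cite{basu} did so with one.

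Nickerl \cite{nickerl} took up the atomic version, in which each of finitely many players picks one path and at least one social optimum has to become an equilibrium. His main theorem states that this version is \np-hard, and \w-hard in the number of tollbooths. The proof encodes a formula in a game with three kinds of players. A grid of crossing paths keeps the value of each variable consistent, and a further gadget charges one tollbooth per true variable. The second part of \cite{nickerl} concerns a different task, implementing a prescribed state in a series-parallel network, and is not treated here.

Closest to our argument is a result from outside the literature on tolls. In a study of altruistic players, Hoefer and Skopalik \cite[Theorem~14]{hoefer} showed that it is \np-hard to decide whether some equilibrium is as cheap as a social optimum, already for symmetric series-parallel games with three players and linear costs. This is the question of whether zero tollbooths suffice, so the credit for its hardness is theirs. Their network encodes \partition{} in a chain of parallel links and adds one edge that bypasses the chain. Chains encoding \partition{} also occur in the work of Correa, Schulz, and Stier-Moses \cite{correa} on fair flows, and in \cite{basu}.

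\paragraph{Contribution:} We reprove Nickerl's theorem with one kind of player and two kinds of edges. The starting point is that the tollbooths need not count anything: \np-hardness for a constant value of the parameter already implies \w-hardness.

We borrow the layout of \cite{hoefer}, but use no result of \cite{hoefer} or \cite{nickerl}. We replace the linear costs by thresholds and place half of the players on the bypass. The social optima then follow from the pigeonhole principle, and a single inequality describes which of them are equilibria, both without tolls and with one toll. The argument is the same for any number of paths through the chain. Unlike a reduction from \partition{} alone, it therefore also gives hardness for costs written in unary.

\section{Preliminaries}

We use the model of \cite{nickerl}.

\begin{definition}
An \textit{atomic network congestion game} $\Gamma$ consists of an undirected graph, possibly with parallel edges, a non-negative, non-decreasing cost function $c_e$ for each edge $e$, and finitely many players, each with a source and a sink. It is \textit{symmetric} if all players have the same source and the same sink. A \textit{state} $S$ assigns to each player a simple path from his source to his sink. If $n_e(S)$ players use edge $e$, each of them pays $c_e(n_e(S))$ for it. The \textit{social cost} is the total paid by all players, and a \textit{social optimum} is a state that minimizes it. A state is a \textit{pure Nash equilibrium} if no player can pay strictly less by changing only his own path.
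\end{definition}

As an input, a game is given by its graph, its list of players, and a table of values for each cost function.

\begin{definition}
Tolls $t_e\geq 0$ \textit{implement} a state if it is a pure Nash equilibrium for the costs $c_e+t_e$. An edge with $t_e>0$ carries a \textit{tollbooth}. The \textit{minimum tollbooth problem} (\mintb) asks for tolls that implement some social optimum of the untolled game $\Gamma$ with the fewest tollbooths. We write $\tau(\Gamma)$ for this number. The decision version asks whether $\tau(\Gamma)\leq k$, and its parameter is $k$.
\end{definition}

A \textit{parameterized reduction} maps an instance $(x,k)$ to an equivalent instance $(x',k')$ in time $f(k)\,|x|^{\mathcal O(1)}$ such that $k'\leq f(k)$, for some computable $f$. A problem is \w-hard if a \w-complete problem reduces to it in this way. One \w-complete problem is \wcnf{}, which asks whether a formula $F$ in conjunctive normal form has a satisfying assignment with exactly $k$ true variables \cite{downey}. As an ordinary decision problem, it lies in \np.

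\section{Atomic \mintb{} is Hard for Zero or One Tollbooth}

We reduce from a problem on matrices. A \textit{rearrangement} of a matrix is obtained by permuting the entries within each column.

\begin{definition} \bal{}:

\smallskip
\begin{tabular}{lp{0.75\textwidth}}
\textit{Input:} & An $m\times r$ matrix $A=(a_{ij})$ of non-negative integers with total sum $mB$, where $B$ is a positive integer\\
\textit{Question:} & Does $A$ have a rearrangement in which every row sums to $B$?
\end{tabular}
\end{definition}

This is a common form of two textbook problems. For $m=2$ and a second row of zeros it is \partition, which is \np-complete \cite[SP12]{garey}. For $r=3$ it is \textbf{Numerical 3-Dimensional Matching}, which is \np-complete even if the numbers are written in unary \cite[SP16]{garey}. Either fact alone will suffice for Nickerl's theorem.

Put $M=(m+1)B$. The game $\Gamma_A$ has nodes $v_0,\dots,v_r$ and $2m$ players, all with source $v_0$ and sink $v_r$. Each entry $a_{ij}$ gives a \textit{chain edge} $e_{ij}$ between $v_{j-1}$ and $v_j$. One more edge, the \textit{bypass} $b$, joins $v_0$ and $v_r$. The costs for $x$ users are
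\[
c_{e_{ij}}(x)=\begin{cases} a_{ij} & \text{if } x\leq 1,\\ M & \text{if } x>1,\end{cases}
\qquad\qquad
c_b(x)=\begin{cases} 0 & \text{if } x\leq m,\\ B & \text{if } x>m.\end{cases}
\]
They are non-decreasing because $a_{ij}\leq mB<M$. A player takes either the bypass or a \textit{chain path}, which consists of one edge from each column. Figure~\ref{fig:game} shows an example.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\node[circle,draw] (v0) at (0,0){$v_0$};
\node[circle,draw] (v1) at (3,0){$v_1$};
\node[circle,draw] (v2) at (6,0){$v_2$};
\node[circle,draw] (v3) at (9,0){$v_3$};
\draw[red,very thick] (v0) to[bend left=18] node[above,black]{$1|24$} (v1);
\draw[red,very thick] (v1) to[bend left=18] node[above,black]{$2|24$} (v2);
\draw[blue,very thick,dashed] (v2) to[bend left=18] node[above,black]{$1|24$} (v3);
\draw[blue,very thick,dashed] (v0) to[bend right=18] node[below,black]{$3|24$} (v1);
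\draw[blue,very thick,dashed] (v1) to[bend right=18] node[below,black]{$4|24$} (v2);
\draw[red,very thick] (v2) to[bend right=18] node[below,black]{$5|24$} (v3);
\draw[rounded corners=8pt] (v0) -- (0,-1.4) -- node[below]{$0$ for up to two users, $8$ for more} (9,-1.4) -- (v3);
\end{tikzpicture}
\caption{The game for the matrix with rows $(1,2,1)$ and $(3,4,5)$, where $B=8$. A label $a|24$ means cost $a$ for one user and $24$ for more. Two players take the bypass. The other two take the solid red and the dashed blue path and pay $8$ each.}
\label{fig:game}
\end{figure}

Call a state \textit{tight} if $m$ players take the bypass and the other $m$ take pairwise edge-disjoint chain paths. In a tight state every chain edge has exactly one user. The $m$ chain paths are thus the rows of a rearrangement of $A$, and every rearrangement arises in this way. The players in the chain pay the row sums and the others pay nothing, so the social cost is $mB$. The game has two properties:

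\begin{enumerate}
\item[I)] The social optima are exactly the tight states.
\item[II)] Let the bypass have toll $t$, where $0\leq t\leq mB$, and let all other edges be untolled. Then a tight state is a pure Nash equilibrium if and only if all of its row sums are at most $B+t$.
\end{enumerate}

For property I), take a social optimum. It costs at most $mB$, which is less than $M$. Hence no chain edge is shared, which leaves room for at most $m$ players in the chain. The bypass also has at most $m$ users, since more would together pay at least $(m+1)B=M$. There are $2m$ players, so the state is tight. As all tight states cost the same, all of them are optimal.

For property II), note that nobody pays more than $mB$ in a tight state, toll included. A player who switches to a new chain path meets another player on some chain edge and pays at least $M$. So the only move that can be profitable is from the chain to the bypass. The player making it gives up his row sum and, as one of $m+1$ users of the bypass, pays $B+t$. This proves II).

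We apply II) twice. With $t=mB$, one tollbooth implements every tight state. With $t=0$, a tight state is an equilibrium if and only if its $m$ row sums are at most $B$. Since they add up to $mB$, this means that they all equal $B$. Together with I), we obtain
\begin{equation}\label{eq:tau}
\tau(\Gamma_A)=\begin{cases}0 & \text{if $A$ is a yes-instance of \bal,}\\ 1 & \text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{th:hard}
Atomic \mintb{} is \np-hard, and it is \w-hard when parameterized by the number of tollbooths. Both statements hold for symmetric games $\Gamma$ on series-parallel networks with $\tau(\Gamma)\leq 1$. One may further require either four players, with costs in binary, or four nodes, with costs in unary.
\end{theorem}

\begin{proof}
The game $\Gamma_A$ is symmetric, its network is series-parallel, and it is built in polynomial time. So \eqref{eq:tau} gives \np-hardness.

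Since \wcnf{} lies in \np, there is a polynomial-time map from its instances $(F,k)$ to equivalent instances $A$ of \bal. By \eqref{eq:tau}, the map $(F,k)\mapsto(\Gamma_A,0)$ is a parameterized reduction. As $\tau(\Gamma_A)\leq 1$, the parameter stays bounded also if it is taken to be the optimal number of tollbooths rather than a given budget.

In both arguments we may use only instances of \partition, which give four players, or only unary instances of \textbf{Numerical 3-Dimensional Matching}, which give four nodes and polynomially bounded costs.
\end{proof}

The gap between zero and one has further consequences.

\begin{corollary}\label{cor}
Unless $\p=\np$, atomic \mintb{} cannot be solved in time $|\Gamma|^{f(\tau(\Gamma))}$ for any function $f$, and it cannot be approximated within any factor in polynomial time. Moreover, finding a social optimum that can be implemented with at most $k$ tollbooths, or reporting that there is none, is \np-hard and \w-hard with parameter $k$.
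\end{corollary}

\begin{proof}
On the games $\Gamma_A$ the stated running time is polynomial. An approximation algorithm places no tollbooth exactly when $\tau(\Gamma_A)=0$. For $k=0$, the required social optimum exists exactly when $\tau(\Gamma_A)=0$. All claims now follow from the reductions above.
\end{proof}

\paragraph{Conventions:} Hardness does not depend on allowing parallel edges. Subdividing each chain edge, with the old cost on one half and cost zero on the other, gives a simple graph for which \eqref{eq:tau} has the same proof. Nor does it depend on allowing the budget $k=0$. The number $\tau$ is additive over disjoint unions of games, because optimality and equilibrium are checked in each component separately. Add to $\Gamma_A$ a total of $k$ copies of the game of the no-instance with the single column $(0,2)^{\mathsf T}$. The result needs $k$ tollbooths if $A$ is a yes-instance and $k+1$ otherwise. So, for general games, deciding $\tau(\Gamma)\leq k$ is \np-hard for every fixed $k$.

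\paragraph{Finding a social optimum:} Nickerl also deduces from his reduction that finding an arbitrary social optimum is \np-hard. Our games cannot show this, since their optima are easy to list. It has a well-known direct proof, however; see Meyers and Schulz \cite{meyers} and Brand et al.\ \cite{brand} for results of this kind. Let every edge cost $0$ for one user and $1$ for more. A social optimum then costs $0$ if and only if the source-sink pairs can be joined by edge-disjoint paths, and deciding this is \np-complete in undirected graphs \cite{even}.

\section{Conclusion}

Both the \np-hardness and the \w-hardness of atomic \mintb{} follow from one small game. Its social optima are the rearrangements of a matrix, and such an optimum is stable without tolls exactly when all row sums agree. One toll on the bypass stabilizes all of them.

The problem is therefore hard even when a social optimum is easy to find and one tollbooth is known to suffice. In these games all social optima put the same load on every edge, and the difficulty lies in dividing this load into the players' paths.

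\end{document}
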